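# The bulk eigenvectors of Gaussian kernel matrices on the torus are delocalized in fixed dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the normalized kernel matrix of the periodic Gaussian kernel at $n$ independent uniform points of the torus, in fixed dimension $d\ge 2$. Fix $\varepsilon,\eta>0$ and discard the $\varepsilon n$ smallest eigenvalues. We show that, with high probability and for all bandwidths between $n^{-1/d+\eta}$ and $1$, every remaining eigenvalue equals the corresponding Mercer eigenvalue up to a factor $n^{o(1)}$. For fixed bandwidth every remaining eigenvector is delocalized: for any $c>0$, all sets of $n^{1-c}$ sample points carry a vanishing share of its mass, and for $d=2$ its entries are at most $n^{-1/2+o(1)}$. In the same setting, ridge regression with a smooth target can reduce the training error to any fixed fraction of the noise level while keeping the test error bounded. The proof rests on a sampling inequality for random points that holds at every density above the Nyquist rate.

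**Keywords:** Gaussian kernel, random kernel matrices, eigenvector delocalization, random sampling, overfitting

## 1. Introduction

A kernel method that nearly interpolates noisy data uses almost all eigenvectors of the kernel matrix. Understanding overfitting therefore requires spectral information at indices $j$ proportional to the sample size $n$, a range we call the bulk. Rakhlin and Zhai (2019) proved that Laplace kernel interpolation is inconsistent in fixed odd dimension. Buchholz (2022) extended this to a range of Sobolev kernels by bounding the bulk eigenvalues, and Haas et al. (2023) removed the restriction on the Sobolev exponent. Buchholz also pointed out that very smooth kernels, such as the Gaussian, need other techniques. For such kernels Beaglehole et al. (2023) treat regular grids, where the kernel matrix can be diagonalized explicitly. For random inputs, the predictions of Mallinar et al. (2022) and Medvedev et al. (2024) replace the Mercer features by independent Gaussian variables. Under that ansatz the bulk eigenvalues follow the Mercer eigenvalues and the eigenvectors are spread over the whole sample.

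The usual tools do not justify either property for the Gaussian kernel. Relative concentration bounds (Braun, 2006; Barzilai and Shamir, 2024) compare empirical and Mercer eigenvalues up to indices of order $n/\log n$. Approximation theory gives upper bounds at all indices (Belkin, 2018). The lower bound of Schaback (1995), applied to separated subsets as in Buchholz (2022), has the form $\exp(-C\gamma^2n^{2/d})$ in the bulk, where $\gamma$ is the bandwidth. It does not identify the constant in the exponent, so an exponentially large gap remains.

For eigenvectors, even the expected answer is unclear. A kernel matrix has only $dn$ independent parameters and resembles a disordered medium in $d$ dimensions. Heuristic and numerical studies find localized eigenvectors in such matrices (Bogomolny et al., 2003; Ciliberti et al., 2005). In the other direction, Modell (2024) states a delocalization result for the trailing eigenvectors of a fixed kernel under hypotheses on its Mercer expansion. We do not use that statement. Remark 3 shows that eigenvalue decay and bounded eigenfunctions cannot by themselves force all trailing eigenvectors to be delocalized.

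For uniform inputs on the torus in dimension $d\ge2$, our contributions are the following.

- We determine the $(1-\varepsilon)n$ largest eigenvalues of the Gaussian kernel matrix up to a factor $\exp(O((\log n)^{1/d}))$, simultaneously for all bandwidths in $[n^{-1/d+\eta},1]$.
- We prove delocalization bounds for all the corresponding eigenvectors. At fixed bandwidth each of them is spread over $n^{1-o(1)}$ points.
- We show that $(1+\varepsilon)N$ random points determine a polynomial in the $N$ lowest frequencies with condition number $N^{o(1)}$. The standard stability results use order $N\log N$ points (Bass and Gröchenig, 2005; Cohen et al., 2013).
- We deduce that Gaussian kernel ridge regression with a smooth target can fit all but an arbitrarily small fixed fraction of the noise with bounded test error.

We make no claim about the last $\varepsilon n$ eigenvalues, and hence none about exact interpolation.

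## 2. Setting and main result

### 2.1. Setting

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The periodic Gaussian kernel with bandwidth $\gamma$ is

$$k_\gamma(x)=\sum_{z\in\mathbb Z^d}\gamma^{-d}e^{-\pi|x+z|^2/\gamma^2}=\sum_{\xi\in\mathbb Z^d}e^{-\pi\gamma^2|\xi|^2}e^{2\pi i\xi\cdot x}.$$

Enumerate $\mathbb Z^d$ as $\xi_1,\xi_2,\dots$ with $|\xi_a|$ nondecreasing. The Mercer eigenvalues are $\lambda_a=e^{-\pi\gamma^2|\xi_a|^2}$, and the RKHS norm is $\|f\|_{\mathcal H}^2=\sum_a|\hat f(\xi_a)|^2/\lambda_a$.

**Assumption 1** *The dimension $d\ge2$ is fixed, and $X=\{x_1,\dots,x_n\}$ consists of independent uniform points of $\mathbb T^d$.*

Let $K=(k_\gamma(x_i-x_l))_{i,l\le n}$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K/n$. Labels enter only in Corollary 2.

**Assumption 2** *The labels are $y_i=f^*(x_i)+\zeta_i$ with $f^*\in C^\infty(\mathbb T^d)$. The $\zeta_i$ are independent of each other and of $X$, with mean zero and variance $\sigma^2$.*

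The ridge estimator $f_\lambda$ minimizes $\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$.

### 2.2. Main results

**Theorem 1** *Suppose Assumption 1 holds, and let $\varepsilon\in(0,1)$, $\eta\in(0,1/d)$ and $D>0$. There is $C=C(d,\varepsilon,D)$ such that for all sufficiently large $n$ the following holds with probability at least $1-n^{-D}$. For every $\gamma\in[n^{-1/d+\eta},1]$, every $j\le(1-\varepsilon)n$ and every unit eigenvector $v$ with eigenvalue $\mu_j$:*

*(a) The eigenvalue satisfies*
$$e^{-C(\log n)^{1/d}}\lambda_j\le\mu_j\le C(\log n)\lambda_j .$$

*(b) The entries satisfy*
$$\max_i|v_i|^2\le \frac{n^{\eta}}{\gamma^2n^{2/d}} .$$

*(c) For every $I\subset\{1,\dots,n\}$,*
$$\sum_{i\in I}|v_i|^2\le \frac{n^\eta}{\gamma}\Big(\frac{|I|}{n}\Big)^{1/(3d+1)} .$$

*(d) If also $j\ge\varepsilon n$, then for every ball $B\subset\mathbb T^d$ of radius $r\ge n^{-1/d}$,*
$$\sum_{x_i\in B}|v_i|^2\le n^\eta(r/\ell)^{1/4},\qquad \ell=\min(1,\gamma^2n^{1/d}).$$

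The bandwidth and the set $I$ may depend on the data. For fixed $\gamma$, part (c) says that $n^{1-o(1)}$ points are needed to capture a fixed share of the mass. For $d=2$ and fixed $\gamma$, part (b) is optimal up to the factor $n^\eta$. Part (d) shows that bulk eigenvectors extend over distances $n^{-o(1)}$ as soon as $\gamma\ge n^{-1/(2d)}$, although the kernel may have much shorter range.

**Corollary 2** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon,\eta,D$ be as above. For large $n$, with probability at least $1-n^{-D}$ over $X$, the estimator with $\lambda=\lambda_j$ satisfies*

$$\mathbb E_\zeta\frac1n\sum_i(f_\lambda(x_i)-y_i)^2=\Big(1-\frac jn\Big)\sigma^2+o(1),\qquad \mathbb E_\zeta\|f_\lambda-f^*\|_{L^2(\mathbb T^d)}^2\le C(d,\varepsilon)\sigma^2+o(1),$$

*uniformly in $\gamma\in[n^{-1/d+\eta},1]$ and $\varepsilon n\le j\le(1-\varepsilon)n$.*

**Remark 3** Delocalization does not hold for all kernels and all indices. Take Fourier coefficients $(1+|\xi|^2)^{-s}$ with $d/2<s<d/2+1$, and let $\delta_1<\delta_2$ be the two smallest pairwise distances in $X$. Delete one point of the closest pair. Schaback's bound and interlacing then show that the second smallest eigenvalue of $K$ is at least $c\delta_2^{2s-d}$. The normalized difference of the two coordinate vectors of that pair has Rayleigh quotient at most $C\delta_1^{2s-d}$. The ratio $\delta_1/\delta_2$ is below any fixed constant with probability bounded away from zero. On that event the last eigenvector has most of its mass on two points.

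### 2.3. Proof overview

We rescale the torus to $\mathbb T=\mathbb R^d/L\mathbb Z^d$ with $L=n^{1/d}$, so that the sample has density one. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ with Lebesgue measure, and also for operator norms. The characters

$$\varphi_a(x)=n^{-1/2}e^{2\pi i\xi_a\cdot x/L}$$

are orthonormal, and we call $\xi_a/L$ the frequency of $\varphi_a$. For a function $p$, let $p(X)$ be its vector of sample values and $|p|_X$ the Euclidean norm of that vector. On $\mathcal P_N=\operatorname{span}(\varphi_1,\dots,\varphi_N)$ define $S_N$ by

$$\langle S_Np,q\rangle=\sum_ip(x_i)\overline{q(x_i)} .$$

An event has *overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$. We write $Y\prec Y'$ if, for every $\delta>0$, the bound $Y\le n^\delta Y'$ has overwhelming probability. Constants $C,c$ may depend on $d$ and $\varepsilon$.

Theorem 1 follows from two propositions that do not involve the kernel.

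**Proposition 4** *Under Assumption 1, for every $D$ and all large $n$, with probability at least $1-n^{-D}$,*

$$e^{-C_D(\log n)^{1/d}}\le S_N\le C\log n\qquad\text{for all }N\le(1-\varepsilon/2)n .$$

**Proposition 5** *Under Assumption 1, the following bounds hold uniformly in $N\le(1-\varepsilon/2)n$.*

*(i) For $a\le N$ we have $\|S_N^{-1}\varphi_a\|_\infty\prec n^{-1/2}$.*

*(ii) There is a deterministic operator $\bar G_N$, diagonal in the basis $(\varphi_a)$ and of norm at most $n^{o(1)}$, such that the projection $\Pi$ onto the last $h$ characters of $\mathcal P_N$ satisfies*
$$\|\Pi(S_N^{-1}-\bar G_N)\Pi\|\prec(h/n)^{1/2},\qquad 1\le h\le N.$$

The proof has four parts.

**Sampling arguments.** A determinant bound shows that a square random Fourier matrix has few very small singular values. A small proportion of additional points removes them. Localizing this gives a pointwise sampling inequality whose random weights have bounded second moment.

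**Decay arguments.** We show that the least squares estimate at $x$ depends little on distant labels. The distant influence is carried by frequencies in a thin spherical shell. Functions with such frequencies average the random weights, so the large but rare weights do no harm.

**Concentration arguments.** We bound $S_N^{-1}\varphi_a$ at $x$ by separating near and far points. The near points are handled by translation invariance. By the decay estimate, the far points contribute a small multiple of the supremum that we want to bound.

**Spectral arguments.** Since $\lambda_a$ decreases rapidly, each eigenvector is almost a combination of the discrete orthogonal polynomials in a narrow window of degrees. Proposition 5 controls these combinations.

**Relation to earlier work.** Like Buchholz (2022), we first control most directions and then treat an exceptional set. Here the exceptional set is a subspace of polynomials rather than a set of close points. It is removed by the small-ball method of Koltchinskii and Mendelson (2015). The decay argument adapts the hole-filling technique of Widman (1971), and the deterministic shell estimate is a periodic version of one by Agmon and Hörmander (1976). Combining Green function decay with a variance inequality comes from stochastic homogenization (Gloria and Otto, 2011). Discrete orthogonal polynomials appear as eigenvectors in the flat limit at fixed $n$ (Barthelmé and Usevich, 2021). A lower bound on the orthogonality measure does not by itself make orthogonal polynomials bounded (Aptekarev et al., 2016), which is why randomness is used a second time in Proposition 5.

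## 3. Proof

In Sections 3.1–3.3 we let $X$ be a Poisson process of intensity one on $\mathbb T$, and $n$ denotes the volume. The process has exactly $n$ points with probability at least $cn^{-1/2}$. Conditioning on this event transfers all the high probability statements to Assumption 1.

Partition $\mathbb T$ into $\lceil L\rceil^d$ congruent cubes $Q_z$ with centres $z$, called cells. With overwhelming probability no cell contains more than $\log n$ points. For polynomials whose frequencies are bounded by a constant, the Plancherel–Pólya inequality (Appendix B) gives

$$\sum_z\sup_{Q_z}|p|^2\le C\|p\|^2,\qquad\text{and hence}\qquad |p|_X^2\le C(\log n)\|p\|^2 .\tag{1}$$

Put $\langle x\rangle=1+|x|$, with the distance of the torus. Let $\omega_d$ be the volume of the unit ball, and define $\kappa_*$ by $\omega_d\kappa_*^d=1-\varepsilon/4$. Let $\mathcal P_*$ be the space of polynomials with frequencies of modulus at most $\kappa_*$. Counting lattice points gives, for large $n$,

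$$|\xi_N|/L\le\kappa_*-c\qquad\text{for }N\le(1-\varepsilon/2)n.\tag{2}$$

### 3.1. The sampling part

We begin with a torus of side $t$. The next lemma allows an exponential loss, but its rate is arbitrarily small and the failure probability is exponentially small in the volume.

**Lemma 6** *Let $\kappa>0$ satisfy $\omega_d\kappa^d<1$, and let $\tau>0$. There are $c,t_0>0$ such that the following holds for $t\ge t_0$. With probability at least $1-e^{-ct^d}$, a Poisson process $Y$ of intensity one on $\mathbb R^d/t\mathbb Z^d$ satisfies*

$$\|P\|_\infty\le e^{\tau t}\max_{y\in Y}|P(y)|\tag{3}$$

*for all $t$-periodic trigonometric polynomials $P$ with frequencies of modulus at most $\kappa$.*

The proof is in Appendix C.1. We apply the lemma around each cell, at the first scale where its conclusion holds. Since $d\ge2$, the tail $e^{-ct^d}$ outweighs every power of the loss. Set $T_*=\lceil(\log n)^{2/3}\rceil$.

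**Lemma 7** *There is a random function $Z:\mathbb T\to[1,e^{2T_*}]$ with the following properties.*

*(i) $Z(y)$ depends only on the points within $\ell^\infty$-distance $T_*$ of $y$, and does not increase when points are added.*

*(ii) $\mathbb EZ(y)^2\le C$ for all $y$. Moreover, $\max Z\le e^{C_D(\log n)^{1/d}}$ with probability at least $1-n^{-D}$.*

*(iii) With overwhelming probability, for all $p\in\mathcal P_*$ and $x\in\mathbb T$,*
$$|p(x)|\le C\max_i Z(x_i)\langle x-x_i\rangle^{-d-1}|p(x_i)| .\tag{4}$$

The proof is in Appendix C.2.

**Proof of Proposition 4** Square (4), bound the maximum by the sum, and integrate in $x$. This gives $\|p\|^2\le C(\max Z)^2|p|_X^2$ on $\mathcal P_*$, which contains $\mathcal P_N$ by (2). Now use Lemma 7(ii). The upper bound is (1). ∎

In particular $\|S_N^{-1}\|\prec1$.

### 3.2. The decay part

For $0\le\kappa\le\kappa_*$ and $1\le R\le L$, let $\mathcal S(\kappa,R)$ be the span of the characters whose frequency has modulus in $[\kappa-1/R,\kappa+1/R]$. Set $r_0=\exp((\log n)^{3/4})$.

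**Lemma 8** *We have $\dim\mathcal S(\kappa,R)\le Cn/R$. For $g\in\mathcal S(\kappa,R)$ and every ball $B(x,\rho)$,*

$$\int_{B(x,\rho)}|g|^2\le C\frac\rho R\|g\|^2 .\tag{5}$$

*With overwhelming probability, for all $\kappa,R,x$, all $\rho\ge r_0$ and all $g\in\mathcal S(\kappa,R)$,*

$$\sum_{x_i\in B(x,\rho)}Z(x_i)^2|g(x_i)|^2\le C\frac\rho R\|g\|^2 .\tag{6}$$

The proof is in Appendix C.3. The next argument needs the constant in (6) to be independent of $n$.

Let $e_x\in\mathcal P_N$ represent evaluation at $x$, so that $p(x)=\langle p,e_x\rangle$ and $\|e_x\|^2=N/n\le1$.

**Lemma 9** *There is $\beta=\beta(d,\varepsilon)>0$ such that, uniformly in $x$ and $N\le(1-\varepsilon/2)n$,*

$$\sum_z\langle z-x\rangle^{2\beta}\sup_{Q_z}|S_N^{-1}e_x|^2\prec1 .$$

**Proof** We work on the events of (4) and (6). Let $A_0=B(x,r_0)$ and $A_k=B(x,2^kr_0)\setminus B(x,2^{k-1}r_0)$ for $k\ge1$. Fix $l\ge0$ with $R=2^lr_0\le L$. Put $\kappa=|\xi_N|/L$, and let $\Pi$ be the Fourier projection onto $\mathcal S(\kappa,R)$. For a vector $b$ indexed by the sample, set

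$$[b]=\sum_k2^{(k-l)/2}\Big(\sum_{x_i\in A_k}|b_i|^2\Big)^{1/2}.$$

By (6) and Cauchy–Schwarz on each annulus, every unit $g\in\mathcal S(\kappa,R)$ satisfies

$$\sum_iZ(x_i)|b_i||g(x_i)|\le C[b].$$

The same holds for every translate of $g$, because the space is translation invariant. For $p\in\mathcal P_*$, (4) gives

$$|\langle p,g\rangle|\le C\int_{\mathbb T}\langle y\rangle^{-d-1}\sum_iZ(x_i)|p(x_i)||g(x_i+y)|\,dy .$$

Taking suprema over $g$, we obtain

$$\Big\|\Pi\sum_ib_i\delta_{x_i}\Big\|\le C[b],\qquad \|\Pi p\|\le C[p(X)] .\tag{7}$$

Now let $f=S_N^{-1}e_x$. The measure $w=\delta_x-\sum_if(x_i)\delta_{x_i}$ satisfies $\int\bar q\,dw=0$ for all $q\in\mathcal P_N$. Taking $q=f$ gives

$$|f|_X^2=f(x)\le\|S_N^{-1}\|\prec1.$$

The frequencies of $w$ have modulus at least $\kappa$, and those of $f$ have modulus at most $\kappa$.

Let $m=m_R(\cdot-x)$ be the Fejér cutoff from Appendix B, whose frequencies have modulus at most $1/R$. The spectra of $mw$ and $mf$ meet only in the shell, so

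$$\sum_i(1-m(x_i)^2)|f(x_i)|^2=\int m^2\bar f\,dw=\langle\Pi(mw),\Pi(mf)\rangle .\tag{8}$$

We have $mf\in\mathcal P_*$ by (2), and $\|\Pi\delta_x\|^2\le C/R$ by Lemma 8. By (7), the right side of (8) is therefore at most $C[(mf)(X)]^2+C/R$.

Write $a_k=\sum_{x_i\in A_k}|f(x_i)|^2$. On $A_k$ we have $m\le\min(1,C4^{l-k})$. Cauchy–Schwarz gives

$$[(mf)(X)]^2\le C\sum_k2^{-|k-l|/2}a_k.$$

Also $1-m^2\ge1/2$ on $A_k$ for $k\ge l+C$. Adding the boundedly many missing annuli to both sides of (8) yields

$$\sum_{k\ge l}a_k\le C\sum_k2^{-|k-l|/2}a_k+C2^{-l}.\tag{9}$$

If $2^lr_0>L$, then $A_k$ is empty for $k\ge l+C$. Hence (9) holds for all $l\ge0$.

Multiply (9) by $\theta^l$, where $1<\theta\le2^{1/4}$, and sum over $l$. With a constant $C_1\ge3$ independent of $\theta$ and $n$,

$$\sum_k\frac{\theta^{k}-1}{\theta-1}a_k\le C_1\sum_k\theta^ka_k+C_1 .$$

For $\theta=1+1/(2C_1)$ this gives $\sum_k\theta^ka_k\le2\sum_ka_k+1\prec1$. Define $\beta$ by $4^\beta=\theta$. Since $r_0=n^{o(1)}$,

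$$\sum_i\langle x_i-x\rangle^{2\beta}|f(x_i)|^2\prec1.$$

Finally, (4) gives $\sup_{Q_z}|f|^2\prec\sum_i\langle z-x_i\rangle^{-2d-2}|f(x_i)|^2$. Multiply by $\langle z-x\rangle^{2\beta}$ and sum over $z$. ∎

### 3.3. The concentration part

Fix $N\le(1-\varepsilon/2)n$ and write $S=S_N$. Let $G=S^{-1}$ if $S\ge1/n$, and $G=0$ otherwise. Then $\|G\|\le n$ always. Events whose complements have overwhelming probability therefore contribute negligibly to all moments below.

A superscript $z$ denotes an object computed after independently resampling the points in $Q_z$. With overwhelming probability,

$$G^z-G=-G(S^z-S)G^z=-G^z(S^z-S)G,\qquad (S^z-S)p=\sum_{y\in Y_z}\pm p(y)e_y .\tag{10}$$

Here $Y_z\subset Q_z$ consists of the old and the new points, and $|Y_z|\le2\log n$. We also use

$$|(Ge_y)(x)|=|(Ge_x)(y)|\le\|G\|\prec1.$$

**Proof of Proposition 5(i)** Let $u=\sqrt n\,G\varphi_a$ and $M=\|u\|_\infty\le n^{3/2}$. Translating the sample translates $u$ and multiplies it by a unimodular constant. Thus $|u|$ is stationary, and (1) gives, for every cell,

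$$\mathbb E\sup_{Q_z}|u|^2\le Cn^{-1}\mathbb E\|u\|^2\le C\,\mathbb E\|G\|^2\le n^{o(1)} .\tag{11}$$

Fix $x\in\mathbb T$, a small $\delta>0$ and an even integer $q$. Put $R=n^\delta$. Call a cell near if $|z-x|\le R$, and let $\mathcal F$ be generated by the points in the near cells. In this proof $\|\cdot\|_{L^q}$ is the norm on the probability space.

*The conditional mean.* Let $u'$ be obtained by resampling all near cells. It has the law of $u$ and is independent of $\mathcal F$. The resolvent identity $u-u'=-G(S-S')u'$ gives

$$|u(x)|\prec\sum_{|z-x|\le R}\sup_{Q_z}|u'| .$$

The right side is independent of $\mathcal F$, and (11) bounds its mean. Hence

$$\|\mathbb E[u(x)\mid\mathcal F]\|_{L^q}\le n^{o(1)}R^d .\tag{12}$$

*The fluctuation.* The identity $u^z-u=-G^z(S^z-S)u$ gives $\|u^z\|_\infty\prec M$. The identity $u^z-u=-G(S^z-S)u^z$ then gives

$$|u^z(x)-u(x)|\prec M\sup_{Q_z}|Ge_x| .$$

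By Lemma 9,

$$\sum_{|z-x|>R}|u^z(x)-u(x)|^2\prec R^{-2\beta}M^2.$$

Apply the Efron–Stein inequality (Appendix A) conditionally on $\mathcal F$ to the real and imaginary parts of $u(x)$. Together with (12), it yields

$$\|u(x)\|_{L^q}\le n^{o(1)}\big(R^d+R^{-\beta}\|M\|_{L^q}\big).$$

Bernstein's inequality gives $\|\nabla u\|_\infty\le CM$. So $M$ is at most twice the maximum of $|u|$ over a deterministic set of $Cn$ points, and

$$\|M\|_{L^q}\le n^{1/q+o(1)}\big(n^{d\delta}+n^{-\beta\delta}\|M\|_{L^q}\big).$$

For $q>2/(\beta\delta)$ the last term can be absorbed, which leaves $\|M\|_{L^q}\le n^{d\delta+1/q+o(1)}$. Since $\delta$ is arbitrarily small and $q$ arbitrarily large, Markov's inequality gives $M\prec1$. A union bound over $a$ and $N$ completes the proof. ∎

**Proof of Proposition 5(ii)** Let $\bar G_N=\mathbb EG$. It commutes with translations and is therefore diagonal. Its norm is at most $\mathbb E\|G\|\le n^{o(1)}$.

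Part (i), applied to the resampled process, gives $\sup_y\|\Pi G^ze_y\|^2\prec h/n$. Put $\Delta_z=\Pi(G^z-G)\Pi$. By (10) and (1), simultaneously for all $g\in\mathcal P_N$,

$$\sum_z\|\Delta_zg\|^2\prec\frac hn\sum_z\sup_{Q_z}|G\Pi g|^2\prec\frac hn\|g\|^2 .$$

Thus $\|\sum_z\Delta_z^2\|\prec h/n$. For every fixed even $q$, the matrix Efron–Stein inequality now gives

$$\big(\mathbb E\|\Pi(G-\bar G_N)\Pi\|^q\big)^{1/q}\le n^{1/q+o(1)}(h/n)^{1/2}.$$

Markov's inequality and a union bound over $h$ and $N$ finish the proof. ∎

### 3.4. The spectral part

We return to a sample of exactly $n$ points. The argument below is deterministic on the events of (1) and Propositions 4 and 5. These events do not involve the kernel, so all estimates hold simultaneously in $\gamma$, $j$, $v$, $I$ and $B$.

**Proof of Theorem 1** The vectors $\Phi_a=\varphi_a(X)$ have length one, and

$$K/n=\sum_a\lambda_a\Phi_a\Phi_a^*.$$

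Fix $\gamma$ and $j$, and define

$$N_-=\#\{a:\lambda_a>n^{10}\lambda_j\},\qquad N=\#\{a:\lambda_a\ge n^{-10}\lambda_j\},\qquad h=N-N_-\ge1 .$$

We call $\{a:N_-<a\le N\}$ the window. In the window,

$$\big||\xi_a|^2-|\xi_j|^2\big|\le \frac{10\log n}{\pi\gamma^2}=o(L^2).\tag{13}$$

Hence $N\le(1-\varepsilon/2)n$ for large $n$. The window lies on at most $C\gamma^{-2}\log n$ lattice spheres. Each contains at most $L^{d-2}n^{o(1)}$ lattice points (Appendix B), so

$$h/n\le\gamma^{-2}n^{-2/d+o(1)} .\tag{14}$$

We also have

$$\sum_{a>N}\lambda_a\le Cn^{-9}\lambda_j .\tag{15}$$

Indeed, at most $Cn$ terms have $|\xi_a|\le2|\xi_n|$. The others sum to at most $\lambda_n^2\sum_a\lambda_a^{1/2}\le C\gamma^{-d}\lambda_n\lambda_j$, and $\lambda_n\le\exp(-cn^{2\eta})$.

*Part (a).* Since $K/n\ge\lambda_j\sum_{a\le j}\Phi_a\Phi_a^*$, we have $\mu_j\ge\lambda_j/\|S_j^{-1}\|$. Removing the first $j-1$ terms of the expansion changes $K/n$ by rank at most $j-1$. Therefore

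$$\mu_j\le\lambda_j\|S_N\|+\sum_{a>N}\lambda_a.$$

Proposition 4 and (15) give (a).

*Reduction to the window.* Let $E_a=\operatorname{span}(\Phi_1,\dots,\Phi_a)$ and $c_a=\langle v,\Phi_a\rangle$. The identity $v=\mu_j^{-1}\sum_a\lambda_ac_a\Phi_a$, together with (a) and (15), gives $\operatorname{dist}(v,E_N)\le n^{-8}$. The identity $\sum_a\lambda_a|c_a|^2=\mu_j$ gives

$$\sum_{a\le N_-}|c_a|^2\le Cn^{-10}\log n.$$

By Proposition 4, the projection of $v$ onto $E_{N_-}$ has squared length at most $n^{-9}$. So the projection $v'$ of $v$ onto $E_N\ominus E_{N_-}$ satisfies $|v-v'|\le n^{-4}$. It suffices to prove (b)–(d) for $v'$.

*Part (b).* The vector $(S_a^{-1}\varphi_a)(X)$ belongs to $E_a$, is orthogonal to $E_{a-1}$, and has inner product one with $\Phi_a$. Its length is thus at least one. After normalization, its entries are $\prec n^{-1/2}$ by Proposition 5(i). As $a$ runs through the window, these normalized vectors form an orthonormal basis of $E_N\ominus E_{N_-}$. Cauchy–Schwarz gives $|v_i'|^2\prec h/n$, and (14) gives (b).

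*A bound for weighted mass.* Write $v'=p(X)$ with $p\in\mathcal P_N$, and put $g=S_Np$. The coefficients of $g$ are $\langle v',\Phi_a\rangle$, so they vanish outside the window. Also $\|g\|^2\le\|S_N\||v'|^2\prec1$. Therefore $\tilde g=\bar G_Ng$ has its frequencies in the window, and $\|\tilde g\|\prec1$.

Let $1\le R\le L$, and let $\chi$ be a polynomial with $0\le\chi\le C$ and frequencies of modulus at most $1/R$. Let $\Pi$ project onto the characters with $a\le N$ and $|\xi_a|\ge|\xi_{N_-+1}|-L/R$. Its rank is at most $h+Cn/R$ by Lemma 8. Since $\chi(p-\Pi p)\in\mathcal P_{N_-}$ and $v'\perp E_{N_-}$, inequality (1) gives

$$\sum_i\chi(x_i)|v_i'|^2=\langle v',(\chi\Pi p)(X)\rangle\prec\|\chi\Pi p\| .$$

Moreover $\Pi p-\tilde g=\Pi(S_N^{-1}-\bar G_N)\Pi g$. Proposition 5(ii) therefore yields

$$\sum_i\chi(x_i)|v_i'|^2\prec\|\chi\tilde g\|+R^{-1/2}+(h/n)^{1/2}.\tag{16}$$

*Part (c).* Let $I$ be nonempty, put $\vartheta=|I|/n$, and let $U=\bigcup_{i\in I}B(x_i,R)$. Take $\chi=CR^{-d}\,m_R*\mathbf 1_U$. By (18), $\chi$ is bounded, $\chi(x_i)\ge1$ for $i\in I$, and $\int\chi\le C|I|R^d$.

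Let $q=2(d+1)/(d-1)$, so that $1/2-1/q=1/(d+1)$. Apply the Bourgain–Demeter inequality (17) on each sphere of the window and sum by Cauchy–Schwarz. After rescaling, this gives

$$\|\tilde g\|_{L^q(\mathbb T)}\prec\gamma^{-1}n^{-1/(d+1)}.$$

Hölder's inequality, (14) and (16) now give

$$\sum_{i\in I}|v_i'|^2\prec\gamma^{-1}(\vartheta R^d)^{1/(d+1)}+R^{-1/2}+\gamma^{-1}n^{-1/d}.$$

Choose $R=\vartheta^{-2/(3d+1)}$, which lies in $[1,L]$ because $1/n\le\vartheta\le1$. Each term is then at most $\gamma^{-1}\vartheta^{1/(3d+1)}$.

*Part (d).* Now $|\xi_j|\ge cL$. By (13), the characters of the window lie in $\mathcal S(|\xi_j|/L,R_1)$, where $R_1=c\ell L/\log n\in[1,L]$. In particular $h/n\le C/R_1$.

If $4\pi rL>R_1$, then $r/\ell\ge c/\log n$ and the claim is trivial. Otherwise let $R=\max(4\pi rL,R_1^{1/2})$, and let $\chi$ be the translate of $2m_R$ to the centre of the ball. Then $\chi\ge1$ on the rescaled ball. Summing (5) over dyadic annuli gives $\|\chi\tilde g\|^2\prec R/R_1$. By (16) and $1\le rL\le R_1$,

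$$\sum_{x_i\in B}|v_i'|^2\prec(R/R_1)^{1/2}+R^{-1/2}\le C(rL/R_1)^{1/4}\prec(r/\ell)^{1/4}. \qquad∎$$

Corollary 2 is proved in Appendix C.4.

## 4. Conclusion

For uniform inputs on a torus of dimension at least two, two features of the Gaussian design ansatz hold for the Gaussian kernel outside an arbitrarily small fraction of the spectrum. The eigenvalues follow the Mercer eigenvalues up to $n^{o(1)}$, and at fixed bandwidth the eigenvectors are spread over $n^{1-o(1)}$ points. Corollary 2 shows that the test error stays bounded when any fixed proportion of the noise below one is fitted.

The last $o(n)$ eigenvalues are not covered, because our sampling inequality needs spare points. We use $d\ge2$ to bound the moments of the weights, and translation invariance in Section 3.3. Extensions to other input distributions, and the optimal entrywise bound for $d\ge3$, would need further arguments.

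## Appendix A. Concentration inequalities

Besides the bounded differences inequality, we use three published results.

**Efron–Stein inequality** (Paulin et al., 2016, Theorem 4.2). Let $H$ be a bounded Hermitian matrix depending on finitely many independent variables. Let $H^z$ be obtained by resampling the variable with index $z$. Put $V=\frac12\sum_z\mathbb E'(H-H^z)^2$, where $\mathbb E'$ averages over the new variables. For every integer $k\ge1$,

$$\mathbb E\operatorname{Tr}(H-\mathbb EH)^{2k}\le(4k-2)^k\,\mathbb E\operatorname{Tr}V^k .$$

This includes real random variables as $1\times1$ matrices.

**Matrix Chernoff inequality** (Tropp, 2012, Theorem 1.1). Let $Y_k$ be independent positive semidefinite $m\times m$ matrices with $\|Y_k\|\le b$. For $s\ge2e\|\sum_k\mathbb EY_k\|$,

$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge s\Big)\le m\,2^{-s/b}.$$

**Net theorem** (Blumer et al., 1989). Consider a class of sets of VC dimension at most $\nu$, and $m\ge\max(\nu,8/b)$ independent samples from a probability measure. The probability that some set of measure at least $b$ in the class contains no sample is at most $2(2em/\nu)^\nu2^{-bm/2}$.

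## Appendix B. Fourier analytic tools

**Plancherel–Pólya inequality.** If the frequencies of $p$ are bounded by a constant, then $p$ equals its convolution with a fixed Schwartz function. Cauchy–Schwarz gives $\sup_{Q_z}|p|^2\le C\int\langle y-z\rangle^{-d-1}|p(y)|^2dy$. Summing over $z$ proves (1).

**Remez inequality** (Borwein and Erdélyi, 1995, Theorem 5.1.2). Let $P$ be a trigonometric polynomial of degree at most $m$ on the circle. If $|P|\le1$ outside a set of relative measure $b\le1/4$, then $\|P\|_\infty\le e^{Cmb}$. The complex case follows from the real one by rotating and taking real parts.

In $d$ variables, with degree at most $m$ in each, an exceptional set of relative measure at most $b^d$ gives $\|P\|_\infty\le e^{Cdmb}$. Indeed, the lines in the first coordinate direction on which the exceptional measure exceeds $b$ have proportion at most $b^{d-1}$. Apply the one-dimensional bound on all other lines, fix the first coordinate, and use induction.

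**Lattice spheres.** For $d\ge2$, $\rho\ge1$ and $\delta>0$, the sphere $|\xi|=\rho$ contains at most $C_\delta\rho^{d-2+\delta}$ lattice points. This follows by fixing $d-2$ coordinates and using the divisor bound. The discrete restriction theorem of Bourgain and Demeter (2015, Theorem 2.2) gives, for $q=2(d+1)/(d-1)$,

$$\Big\|\sum_{\xi\in\mathbb Z^d,\,|\xi|=\rho}c_\xi e^{2\pi i\xi\cdot x}\Big\|_{L^q(\mathbb T^d)}\le C_\delta\rho^\delta\Big(\sum_\xi|c_\xi|^2\Big)^{1/2}.\tag{17}$$

**Fejér cutoffs.** For $1\le R\le L$, let $J=\lceil L/(R\sqrt d)\rceil$ and

$$m_R(y)=\prod_{b=1}^d\Big(\frac{\sin(\pi Jy_b/L)}{J\sin(\pi y_b/L)}\Big)^2 .$$

Its frequencies have modulus at most $1/R$, and $m_R(0)=1$. Moreover,

$$0\le m_R(y)\le\min\Big(1,\frac{CR^2}{|y|^2}\Big),\qquad\int_{\mathbb T}m_R\le CR^d,\qquad m_R\ge\tfrac12\ \text{ on }B\Big(0,\frac R{4\pi}\Big).\tag{18}$$

The last bound follows from Bernstein's inequality $|\nabla m_R|\le2\pi/R$.

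## Appendix C. Omitted proofs

### C.1. Proof of Lemma 6

Let $\Lambda=\{\xi\in\mathbb Z^d:|\xi|\le\kappa t\}$ and $N=|\Lambda|$. There is $\alpha>0$ with $N\le(1-2\alpha)t^d$ for large $t$.Except with probability $e^{-ct^d}$, the process has at least $(1-\alpha)t^d$ points. It therefore suffices to prove (3) for $N+m$ independent uniform points $y_i$, where $m=\lfloor\alpha t^d\rfloor$.

*Few singular values are small.* Let $V=(e^{2\pi i\xi\cdot y_i/t})_{i\le N,\,\xi\in\Lambda}$. Its determinant is a nonzero Laurent polynomial with integer coefficients in $Nd$ independent uniform variables on the unit circle. Consequently

$$\mathbb E\log|\det V|\ge0 .$$

This is the usual lower bound for the Mahler measure. By Jensen's formula, averaging over one variable gives at least the logarithm of the modulus of the leading coefficient in that variable. Repeating this ends with a nonzero integer.

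Let $k$ be the number of singular values of $V$ below $e^{-\tau t/4}$. All singular values are at most $N$, so

$$\mathbb Ek\le\frac{4N\log N}{\tau t}=o(t^d).$$

Changing one point changes $V$ by rank at most one, and hence changes $k$ by at most one. For any fixed $\delta>0$ and large $t$, the bounded differences inequality gives $k\le\delta t^d$ except with probability $e^{-\delta^2t^d/2}$.

Condition on $y_1,\dots,y_N$ with this property. Let $\mathcal V$ be the $k$-dimensional space of polynomials whose coefficient vectors are spanned by the corresponding right singular vectors.

*The other points detect $\mathcal V$.* By the Remez inequality there is $b=b(d,\kappa,\tau)>0$ such that, for every nonzero polynomial $P$ under consideration, the set

$$\{|P|\ge e^{-\tau t/4}\|P\|_\infty\}$$

has relative measure at least $4b$. Hence, for some $\omega\in\{\pm1,\pm i\}$, the set

$$\{\operatorname{Re}(\omega P)\ge\tfrac12e^{-\tau t/4}\|P\|_\infty\}$$

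has relative measure at least $b$.

The sets $\{\operatorname{Re}P\ge s\}$, with $P\in\mathcal V$ and $s\in\mathbb R$, have VC dimension at most $2k+1\le3\delta t^d$. Choose $\delta$ small in terms of $\alpha$ and $b$, and apply the net theorem to the last $m$ points. Except with probability $e^{-ct^d}$,

$$\|P\|_\infty\le2e^{\tau t/4}\max_i|P(y_i)|\qquad\text{for all }P\in\mathcal V .\tag{19}$$

*Combining the estimates.* Write a general polynomial as $P=P_0+P_1$, with $P_0\in\mathcal V$ and $P_1\perp\mathcal V$. Put $s=\max_i|P(y_i)|$.

By the singular value decomposition, the coefficient vector of $P_1$ has length at most $e^{\tau t/4}\sqrt N\,s$. Thus $\|P_1\|_\infty\le Ne^{\tau t/4}s$. By (19),

$$\|P_0\|_\infty\le2e^{\tau t/4}\big(1+Ne^{\tau t/4}\big)s .$$

For large $t$ the sum of these two bounds is at most $e^{\tau t}s$. ∎

### C.2. Proof of Lemma 7

Choose $\kappa_1>\kappa_*$ with $\omega_d\kappa_1^d<1$. Put $\alpha=(\kappa_1-\kappa_*)/(2\sqrt d)$ and $\tau=\min(1,\alpha/2)$.

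For a cell centre $z$, let $U_z(t)=z+[-t/2,t/2)^d$. Call $z$ *$t$-good* if $X\cap U_z(t)$, reduced modulo $t$, satisfies (3) with parameters $\kappa_1$ and $\tau$. For a large constant $t_0$, let $T_z$ be the least integer $t\in[t_0,T_*)$ for which $z$ is $t$-good. Set $T_z=T_*$ if there is none. Define

$$Z(y)=\max\{e^{2T_z}:y\in U_z(T_z)\}.$$

Adding points preserves goodness, so (i) follows from the definition.

Lemma 6 gives $\mathbb P(T_z>t)\le Ce^{-ct^d}$. Since $d\ge2$,

$$\mathbb EZ(y)^2\le C\sum_{t\ge t_0}t^de^{4t}e^{-c(t-1)^d}\le C .$$

A union bound over the cells proves the rest of (ii). It also shows that all $T_z<T_*$ with overwhelming probability, because $T_*^d\ge(\log n)^{4/3}$. We prove (iii) on this event.

Let $p\in\mathcal P_*$ and put $p^*(x)=\sup_y\langle x-y\rangle^{-d-1}|p(y)|$. Fix $x\in Q_z$, and set $t=T_z$ and $k=\lfloor\alpha t\rfloor$. On $\mathbb R^d$ define

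$$\psi(y)=\prod_{b=1}^d\Big(\frac{\sin(8y_b/t)}{8y_b/t}\Big)^k,\qquad F(y)=p(y)\psi(y-x),\qquad P(y)=\sum_{w\in t\mathbb Z^d}F(y+w).$$

The Fourier transform of $\psi$ is supported in the ball of radius $4\sqrt d\,k/(\pi t)\le\kappa_1-\kappa_*$. Hence $P$ is a $t$-periodic polynomial with frequencies of modulus at most $\kappa_1$.

We have $\psi(0)=1$ and $|\psi(y)|\le\min(1,(t/(8|y|_\infty))^k)$. For $y\in U_z(t)$ and $w\ne0$, we also have $|y+w-x|_\infty\ge|w|_\infty/4$. If $t_0$ is large enough that $k\ge2d+2$, then on $U_z(t)$

$$|P-F|\le Cp^*(x)\sum_{w\ne0}\Big(\frac t{2|w|_\infty}\Big)^k|w|^{d+1}\le Ct^{d+1}2^{-k}p^*(x).$$

The quantity $e^{\tau t}t^{d+1}2^{-k}$ tends to zero as $t\to\infty$. Apply (3) to $P$, and use $F(x)=p(x)$ and $|F|\le|p|$. For sufficiently large $t_0$ this gives

$$|p(x)|\le e^{T_z}\max_{x_i\in U_z(T_z)}|p(x_i)|+\tfrac12p^*(x).\tag{20}$$

Multiply (20) by $\langle x'-x\rangle^{-d-1}$ and take the supremum over $x$. The inequality $\langle y+y'\rangle\le\langle y\rangle\langle y'\rangle$ shows that the last term contributes at most $p^*(x')/2$. Together with $T_z^{d+1}\le Ce^{T_z}$, it shows that the first term contributes at most

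$$C\max_iZ(x_i)\langle x'-x_i\rangle^{-d-1}|p(x_i)| .$$

Since $|p(x')|\le p^*(x')<\infty$, absorbing the last term proves (4). ∎

### C.3. Proof of Lemma 8

Split $\mathbb Z^d$ into $2d$ classes according to the position and sign of a coordinate of largest modulus. Consider the class in which the first coordinate equals $|\xi|_\infty$.

With the other coordinates fixed, $|\xi|$ increases at rate at least $d^{-1/2}$ in the first. So at most $CL/R$ values of the first coordinate give a frequency in the shell. This proves the dimension bound.

For $g$ with frequencies in this class, Parseval and Cauchy–Schwarz give

$$\int|g(y_1,y')|^2\,dy'\le\frac CR\|g\|^2\qquad\text{for every }y_1 .$$

Integrating over an interval of length $\min(2\rho,L)$ and summing over the classes proves (5).

For (6), fix $\kappa,R,x,\rho$. Partition $\mathbb T$ into cubic blocks of side between $2T_*$ and $4T_*$, with an even number in each direction. Colour them with $2^d$ colours according to the parities of their indices. To a block $W$ associate the positive semidefinite form

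$$Y_W(g)=\sum_{x_i\in W\cap B(x,\rho)}Z(x_i)^2|g(x_i)|^2,\qquad g\in\mathcal S(\kappa,R).$$

Replace $Y_W$ by zero if $W$ contains more than $(\log n)^{d+1}$ points. With overwhelming probability this changes nothing.

By Lemma 7(i), forms of the same colour are independent. The dimension bound gives $|g(y)|^2\le C\|g\|^2/R$, so

$$\|Y_W\|\le C(\log n)^{d+1}e^{4T_*}/R .$$

The Mecke formula for Poisson processes, the monotonicity of $Z$, Lemma 7(ii) and (5) give

$$\sum_W\mathbb EY_W(g)\le\int_{B(x,\rho)}\mathbb E[Z(y)^2]\,|g(y)|^2\,dy\le C\frac\rho R\|g\|^2 .$$

Apply the matrix Chernoff inequality to each colour. Apart from the truncation, the probability that (6) fails is at most

$$Cn\exp\big(-c\,r_0(\log n)^{-d-1}e^{-4T_*}\big),$$

which is smaller than every negative power of $n$.

At the cost of a constant factor, we may restrict $x$ to cell centres and $R,\rho$ to powers of two not exceeding $CL$. There are only polynomially many distinct shells of lattice points. A union bound completes the proof. ∎

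### C.4. Proof of Corollary 2

We use the notation of Section 3.4, with $\lambda=\lambda_j$. For $f\in\mathcal H$ put

$$\mathcal E(f)=|f|_X^2+n\lambda\|f\|_{\mathcal H}^2 .$$

By (15) and Cauchy–Schwarz, the part of $f$ with indices $a>N$ has supremum at most $Cn^{-5}\mathcal E(f)^{1/2}$. The remaining part belongs to $\mathcal P_N$ and has sample norm at most $2\mathcal E(f)^{1/2}$. Therefore (4) gives

$$|f(x)|^2\le CW(x)\mathcal E(f),\qquad W(x)=1+\sum_iZ(x_i)^2\langle x-x_i\rangle^{-2d-2}.\tag{21}$$

Applying (6) to a constant function, with $\kappa=0$, $R=L$ and $\rho=\sqrt d\,L$, shows that $\sum_iZ(x_i)^2\le Cn$. Hence the average of $W$ over the torus is at most $C$.

*Variance.* Let $\mathcal T$ be the linear map from labels to the ridge estimator. Then

$$\mathcal E(\mathcal Ty)=y^\top K(K+n\lambda)^{-1}y\le|y|^2.$$

By (21), the functional $y\mapsto(\mathcal Ty)(x)$ has squared norm at most $CW(x)$. The variance part of the test error is therefore at most $C\sigma^2$.

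*Bias.* Write $f^*=f_0+f_1$, where $f_0$ is the Fourier projection onto $\mathcal P_{N_-}$. By (14), $h=o(n)$, so $N_-\ge\varepsilon n/2$. Smoothness of $f^*$ then gives $n\|f_1\|_\infty^2=o(1)$, and hence $\mathcal E(\mathcal Tf_1(X))=o(1)$.

For labels $f_0(X)$, the ridge objective multiplied by $n$ has quadratic part $\mathcal E$. Comparing its minimum with its value at $f_0$ gives

$$\mathcal E(\mathcal Tf_0(X)-f_0)\le n\lambda\|f_0\|_{\mathcal H}^2\le n^{-9}\|f^*\|_{L^2(\mathbb T^d)}^2 .$$

Thus the bias tends to zero on the sample and, by (21), in $L^2(\mathbb T^d)$.

*Training error.* The noise contributes

$$\frac{\sigma^2}n\sum_{i\le n}\Big(\frac\lambda{\mu_i+\lambda}\Big)^2 .$$

For $i\le N_-$, Theorem 1(a) gives $\mu_i\ge n^9\lambda$. For $i>N$, (15) gives $\mu_i\le Cn^{-9}\lambda$. Since $N_-<j\le N$ and $N-N_-=o(n)$, the contribution equals $(1-j/n)\sigma^2+o(1)$. ∎
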